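# A Carleman Criterion and Minimax Rates for Density Estimation Using Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods estimate a density from the first $2n$ power moments of $m$ samples. We determine how much this compression loses, for densities on the real line dominated by a regular tail profile, from Gaussian to Cauchy and heavier. The loss is governed by one number $B$, a partial Carleman sum plus a sampling term $n/R$, where $R$ is the typical modulus of the $n$th largest sample. Consistent estimation is possible if and only if $B\to\infty$. For smoothness $s$, the minimax pointwise error is of exact order $B^{-s}+m^{-s/(2s+1)}$ for all $n<m$. The lower bounds apply to every function of the exact sample moments. For Cauchy tails, the sample moments identify the density exactly when $n/\sqrt m\to\infty$. We also prove that the Hellinger estimator of Wu and Lindquist, with a data-driven order, is strongly $L^1$ consistent for every density on the line.

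## I. Introduction

Power moments are a classical summary of data in statistics and signal processing. They can be accumulated in one pass, and they lead to density estimates with few parameters. The basic design question is how many of them to keep.

Building on spectral estimation methods [2], [3], Wu and Lindquist [1] proposed the density which matches $2n$ sample moments and is closest to a prior in Hellinger distance. Their aim was an estimator that needs no function class. Their consistency argument, however, assumes that the population moments are finite and determine the density. It also integrates a Taylor series of the error term by term, and it does not relate $n$ to the sample size $m$.

On a compact interval, Barron and Sheu [4] obtained optimal rates for moment matching by exponential families. Much is also known about *population* moments. The criteria of Carleman and Krein decide determinacy for regular tails [5], [6], and Klebanov and Mkrtchyan bounded the distance between distributions with common moments by a partial Carleman sum (see [7]). Further results concern convergence of entropy estimates [8], optimal recovery [9], [10], and the information lost in indeterminate problems [11]. Sample moments of high order are poor estimates of population moments [12], and for Cauchy data recent work replaces the powers by other functions [13].

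These results do not tell us what the *sample* moments determine. Two densities with the same population moments need not have indistinguishable sample moments, since the first $m$ sample moments determine the whole sample. A lower bound must compare the laws of two random moment vectors of growing dimension. To our knowledge, no sharp result of this kind has been available on the real line.

In this paper we show that the sample moments retain the frequencies of the data up to an explicit bandwidth, and that no estimator can resolve finer detail. We first state the resulting criterion and minimax rate. Then we construct the Hellinger estimator, prove that it is consistent for every density, and derive the error upper bound. Next comes the main step, an indistinguishability theorem for sample moments, from which the lower bounds follow. Finally we compute the required orders for common noise models.

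## II. Problem formulation

Let $X_1,\dots,X_m$ be i.i.d. with density $p$ and empirical measure $\eta$. For $1\le n<m$ put

$$\mu_k=\frac1m\sum_{j=1}^mX_j^k,\qquad \mu=(\mu_1,\dots,\mu_{2n}).$$

We write $\mathbb Q_p$ for the law of $\mu$, and $TV$ for total variation distance.

**Definition II.1.** An *order $2n$ estimator* is a measurable function of $\mu$. It may depend on $m$, $n$ and the class of densities considered.

**Definition II.2.** A *tail profile* is an even, positive, smooth probability density $q$ with bounded derivatives, such that $\lambda(x)=-xq'(x)/q(x)$ is nondecreasing on $[0,\infty)$.

Monotonicity of $\lambda$ is the usual regularity condition in the moment problem [6]. We allow $\lambda$ to be bounded, so $q$ need not have moments.

Let $\bar q(x)=\int_{|y|>x}q$. Define $R$ by $\bar q(R)=n/m$, and put $a_k=\inf\{x\ge1:\lambda(x)\ge k\}$, with $\inf\emptyset=\infty$. The *bandwidth* is

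$$B=B(m,n)=1+\sum_{k=1}^n\frac1{a_k}+\frac nR. \tag{1}$$

The function $x^kq(x)$ peaks on $[1,\infty)$ at $a_k$, so the sum plays the role of Carleman's series. The last term is due to sampling.

Fix $A\ge2$, and let $\mathcal P_q$ be the set of densities $p\le Aq$. Let $\hat p$ be the Hellinger estimator, constructed in Section III.

**Theorem II.3 (Carleman criterion for sample moments).** Let $n=n(m)$ and $m\to\infty$.

(i) If $B\to\infty$, then $\hat p\to p$ weakly, in probability, for every $p\in\mathcal P_q$. The convergence holds in $L^1$ if and only if also $n/m\to0$.

(ii) If $B$ is bounded along a subsequence, there is a fixed smooth $p\in\mathcal P_q$, $p\ne q$, with $TV(\mathbb Q_p,\mathbb Q_q)\to0$ along that subsequence. Hence no order $2n$ estimator is consistent at both $p$ and $q$, even weakly.

For $s>0$, let $\|f\|_{C^s}$ be the sum of the suprema of $|f^{(k)}|$, $0\le k<\lceil s\rceil$, and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the last of these derivatives. Let $\mathcal P_q^s$ consist of the $p\in\mathcal P_q$ with $\|p\|_{C^s}\le\|q\|_{C^s}+A$.

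**Theorem II.4 (Minimax rate).** For all $1\le n<m$,

$$\mathcal R(m,n):=\inf_{\tilde p}\sup_{p\in\mathcal P_q^s}\sup_x\mathbb E|\tilde p(x)-p(x)|\asymp B^{-s}+m^{-s/(2s+1)}.$$

The infimum is over all order $2n$ estimators, and the implied constants depend only on $q$, $A$ and $s$.

Below, $c$ and $C$ are positive constants independent of $m$ and $n$. We shall need some elementary properties of profiles.

**Lemma II.5.** There are $x_0\ge1$ and $\alpha>0$ such that, for $x\ge x_0$ and $t\ge1$,

$$\bar q(tx)\le t^{-\alpha}\bar q(x),\qquad \bar q(x)\le 2xq(x)/\alpha. \tag{2}$$

For $x\ge1$,

$$\frac{q(x)}{q(1)}\le\prod_{j=1}^k\min\Big(1,\frac{a_j}x\Big)\le\frac{xq(x)}{q(1)}, \tag{3}$$

where the second inequality requires $x\le a_k$. Moreover,

$$\log\big(q(1)/q(x)\big)\le Bx,\qquad 1\le x\le a_n. \tag{4}$$

Finally, $\sum_k1/a_k<\infty$ if and only if Krein's integral $\int_1^\infty x^{-2}\log(1/q)\,dx$ is finite.

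*Proof.* Since $q$ is integrable, $\lambda(x_0)\ge1+\alpha$ for some $x_0$ and $\alpha$. Then $q(tx)\le t^{-1-\alpha}q(x)$, which gives (2).

Put $N_k(t)=\min(k,\lfloor\lambda(t)\rfloor)$. The product in (3) equals $\exp(-\int_1^xN_k\,dt/t)$, and $\sum_{j\le k}1/a_j=\int_1^\infty N_k\,dt/t^2$. Also $\log(q(1)/q(x))=\int_1^x\lambda\,dt/t$. The remaining claims follow from $N_k\le\lambda$, from $\lambda\le N_k+1$ on $[1,a_k)$, and from Fubini's theorem. ∎

## III. Existence of solutions

Fix a positive continuous prior density $r$. Call a density *feasible* if its moments of order $k<2n$ equal $\mu_k$ and its moment of order $2n$ is at most $\mu_{2n}$.

The following parametrization is that of [1]. We include a proof, because the denominator must be allowed to range over all positive polynomials, and the top moment needs separate care.

**Theorem III.1.** If the samples are distinct, the functional

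$$\mathbb J_r(\omega)=\int\omega\,d\eta+\int\frac r\omega\,dx$$

has a unique minimizer $\hat\omega$ among nonnegative polynomials of degree at most $2n$. The function $\hat p=r/\hat\omega^2$ is the unique feasible density closest to $r$ in Hellinger distance, and

$$2\int\sqrt{r\hat p}=\mathbb J_r(\hat\omega). \tag{5}$$

*Proof.* A nonzero such polynomial has at most $n<m$ distinct real zeros, so $\int\omega\,d\eta>0$. Hence the sublevel sets of $\mathbb J_r$ are bounded. They are closed by Fatou's lemma, and strict convexity gives a unique minimizer. A real zero would make $\int r/\hat\omega$ infinite, so $\inf\hat\omega>0$.

Let $V$ be a polynomial of degree at most $2n$ which is bounded below. For small $t>0$, minimality gives

$$\int\frac{rV}{\hat\omega(\hat\omega+tV)}\le\int V\,d\eta.$$

By Fatou's lemma, $\int V\hat p\le\int V\,d\eta$. Taking $V=x^{2n}$, and then $V=\pm x^k+\varepsilon x^{2n}$ with $\varepsilon\downarrow0$, shows that $\hat p$ is feasible.

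Minimizing over multiples of $\hat\omega$ gives $\int\hat\omega\,d\eta=\int r/\hat\omega$, and hence (5). For feasible $f$,

$$2\int\sqrt{rf}\le\int\hat\omega f+\int r/\hat\omega\le\mathbb J_r(\hat\omega),$$

with equality only if $f=\hat p$. ∎

If $\deg\hat\omega=2n$, the identity $\int\hat\omega\,d\eta=\int\hat\omega\hat p$ shows that the top moment is matched too. Otherwise $\hat\omega$ also solves the problem of order $2n-2$, and $\mu_{2n-1}$ is a fixed function of the lower moments. When $2n\le m$ this has probability zero, because $\mu$ has a density.

## IV. Statistical properties of the Hellinger estimator

In this section $p$ is an arbitrary density. Let $\hat h$ be the least positive integer $h$ such that at most $h$ samples exceed $h$ in modulus. By the strong law, $\hat h/m\to0$ almost surely.

**Theorem IV.1 (Universal consistency).** Let $n$, which may depend on the data, satisfy $n/\hat h\to\infty$ and $n/m\to0$ almost surely. Then $\|\hat p-p\|_1\to0$ almost surely. In particular, this holds for every density when $n=\min\{m-1,\lceil(m\hat h)^{1/2}\rceil\}$.

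We first reduce the claim to weak convergence. The use of strict concavity for this purpose follows Borwein and Lewis [8].

**Lemma IV.2.** Almost surely, $\|\hat p-p\|_1\to0$ along every subsequence on which $n/m\to0$ and $\hat p\to p$ weakly.

*Proof.* For the class of unions $E$ of at most $k\le m/2$ intervals, the Vapnik–Chervonenkis inequality [14] gives

$$\mathbb P\Big(\sup_E\Big|\eta(E)-\int_Ep\Big|>\varepsilon\Big)\le8\Big(\frac{em}{2k}\Big)^{2k}e^{-m\varepsilon^2/32}.$$

This is summable for $k=\lceil\gamma m\rceil$ with $\gamma=\gamma(\varepsilon)$ small. Each set $\{\hat\omega>t\}$ is a union of at most $n+1$ intervals. Integrate over $0<t<M$ and use (5). Almost surely, along any subsequence as stated and for every $M$,

$$2\int\sqrt{r\hat p}\ge\int\Big(p\min(\hat\omega,M)+\frac r{\hat\omega}\Big)-o(1)\ge\int\min(2\sqrt{rp},Mp)-o(1).$$

Hence $\liminf\int\sqrt{r\hat p}\ge\int\sqrt{rp}$.

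Let $u$ be a weak $L^2$ limit point of $\sqrt{\hat p}$. For continuous compactly supported $f\ge0$ we have $\int fu^2\le\lim\int f\hat p=\int fp$, so $0\le u\le\sqrt p$. Since $\int u\sqrt r\ge\int\sqrt{rp}$ and $r>0$, we get $u=\sqrt p$. All the $L^2$ norms equal one, so $\sqrt{\hat p}\to\sqrt p$ strongly. ∎

*Proof of Theorem IV.1.* Put $\rho=(n\hat h)^{1/2}$ and

$$\Pi(x)=\prod_{|X_j|>\rho}(1-x^2/X_j^2)^2.$$

For large $m$ we have $\deg\Pi\le4\hat h$, and $1-2x^2/n\le\Pi(x)\le1$ on $[-\rho,\rho]$. Thus $\Pi\to1$ locally uniformly. The measure $\Pi\eta\le\eta$ is carried by $[-\rho,\rho]$ and converges weakly to $p$.

Let $k\in\{n,n+1\}$ be even. Eventually $k+4\hat h<2n$, so the positive measures $\Pi\hat p$ and $\Pi\eta$ have the same moments up to order $k$. By Taylor's formula, their Fourier transforms differ by at most $2(|t|\rho)^k/k!$. This tends to zero because $\rho/n\to0$.

By Lévy's theorem $\Pi\hat p\to p$ weakly, and therefore $\hat p\to p$ weakly. Lemma IV.2 completes the proof. ∎

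The condition $n/m\to0$ cannot be relaxed for any density.

**Lemma IV.3.** If $n=n(m)\ge\gamma m$ along a subsequence, with $\gamma>0$, then $\liminf\mathbb E\|\hat p-p\|_1>0$ along it.

*Proof.* Choose $\rho$ with $\mathbb P(|X_1|>\rho/2)<\gamma/8$. Take odd integers $k\sim\gamma m/4$, and put $\tau=\rho/k$. Fix a Lebesgue point $x\in[-\rho/2,\rho/2]$ with $p(x)>0$. Then $\mathbb P(|X_1-x|\le t)\le C_xt$ for all $t$. With $T_k$ the Chebyshev polynomial, set

$$V(y)=\left(\frac{T_k((y-x)/\rho)}{(y-x)/\tau}\right)^2\prod_{|X_j-x|>\rho}\left(1-\frac{(y-x)^2}{(X_j-x)^2}\right)^2.$$

With probability tending to one, $\deg V<2n$. On $|y-x|\le\tau$ we have $V\ge(4/\pi^2)(1-2m/k^2)\ge1/3$. Moment matching then gives

$$\int_{x-\tau}^{x+\tau}\hat p\le3\int V\,d\eta\le\frac3m\sum_j\frac{\tau^2}{(X_j-x)^2}.$$

For fixed $\ell$, the event that no sample lies within $\ell\tau$ of $x$ has probability bounded below, since $m\tau$ is bounded. Given this event, the right side has mean at most $9C_x\tau/\ell$.

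Take $\ell=18C_x/p(x)$. With probability bounded below, the average of $\hat p$ over $[x-\tau,x+\tau]$ is then at most $p(x)/2$, while that of $p$ tends to $p(x)$. Averaging is a contraction in $L^1$, so Fatou's lemma in $x$ proves the claim. ∎

## V. An error upper bound

We now show that $\hat p$ reproduces the empirical characteristic function up to the bandwidth. Put $W=\min(B,m)$ and

$$\varphi(t)=\int e^{itx}\hat p\,dx-\int e^{itx}d\eta.$$

**Theorem V.1.** There is $c_0>0$ such that, for every $N>0$ and uniformly over $p\in\mathcal P_q$,

$$\mathbb E\sup_{|t|\le c_0W}|\varphi(t)|\le C_NW^{-N}.$$

*Proof.* Since $|\varphi|\le2$, we may assume that $W$ is large. Then one of the last two terms of (1) is at least $B/3$.

*Case 1: $n/R\ge B/3$.* Put $R'=\max(R,x_0)$. If $R<x_0$, then $n\ge\bar q(x_0)m$. So in either event $n\ge n/R'\ge cW$. By (2),

$$\mathbb E\max(1,|X_1|/R')^{\alpha/2}\le1+A\bar q(R')\le e^{An/m}.$$

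Hence, with probability at least $1-e^{-n}$, we have $\prod_j\max(1,|X_j|/R')\le C^n$.

Let $Z_1,\dots,Z_n$ be the samples of largest modulus, and put $V(x)=\prod_i(x-Z_i)^2$. On this event,

$$\int V\hat p\le\int V\,d\eta\le\prod_i(2Z_i)^2\le(CR')^{2n}.$$

The Hermite interpolant of $\cos(tx+\theta)$ at the double nodes $Z_i$ has degree below $2n$ and error at most $t^{2n}V(x)/(2n)!$. As $\theta$ is arbitrary,

$$|\varphi(t)|\le2(CR'|t|)^{2n}/(2n)!\le2e^{-n},\qquad|t|\le c_0W,$$

for small $c_0$. Since $n\ge cW$, this settles the case.

*Case 2: $\sum_{k\le n}1/a_k\ge B/3$.* As $W$ is large, all $a_k$ are finite. By (3), $\int|x|^kq\le4q(0)a_1\cdots a_{k+2}$. By Markov's inequality, outside an event of probability $CW^{-N}$,

$$\mu_{2k}\le W^N4^ka_1\cdots a_{2k+2},\qquad 0\le k\le n.$$

Feasibility and the Cauchy–Schwarz inequality then give

$$\|\varphi^{(k)}\|_\infty\le M_k:=2^{k+1}W^Na_1\cdots a_{k+3},\qquad k\le2n.$$

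We use Bang's argument [15]. Say that $t$ has *level* $j$ if $|\varphi^{(k)}(t)|\le e^{k-j}M_k$ for all $k\le j$. The origin has level $2n$. Suppose that $t$ has level $j$ and $|u|\le1/(2ea_{j+3})$. For $k<j$, Taylor's formula gives

$$|\varphi^{(k)}(t+u)|\le\sum_{l=0}^{j-k}e^{k+l-j}M_{k+l}\frac{|u|^l}{l!}\le e^{k-j+1}M_k.$$

So $t+u$ has level $j-1$. By induction, $|\varphi(t)|\le e^{-j}M_0$ whenever $2e|t|\le\sum_{l=j+1}^{2n}1/a_{l+3}$. This sum is at least $B/3-j-3$. For $j=\lceil2N\log W\rceil$ it exceeds $W/4$, and $e^{-j}M_0\le CW^{-N}$. ∎

*Proof of Theorem II.3(i).* Every subsequence has a further subsequence on which, almost surely, $\varphi\to0$ pointwise. There $\hat p\to p$ weakly. Now apply Lemmas IV.2 and IV.3. ∎

*Proof of the upper bound in Theorem II.4.* Let $\mathcal K$ have a smooth, real, even Fourier transform, supported in $[-1,1]$ and equal to one near zero. Put

$$T=c_0\min(B,m^{1/(2s+1)}),\qquad\mathcal K_T(x)=T\mathcal K(Tx),\qquad\tilde p=\mathcal K_T*\hat p.$$

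This is an order $2n$ estimator. By Fourier inversion and Theorem V.1,

$$\mathbb E\|\tilde p-\mathcal K_T*\eta\|_\infty\le CTW^{-s-1}\le CT^{-s}.$$

All moments of $\mathcal K$ of positive order vanish, so $\mathcal K_T*\eta$ has bias at most $CT^{-s}$. Its variance is at most $CT/m$. Adding the three errors proves the bound. ∎

## VI. Densities with indistinguishable sample moments

Fix $\delta\in(0,1)$ and put $\varepsilon=\delta/50$. Let $m\to\infty$, possibly along a subsequence, with $B\le m^{1-\delta}$. Set

$$L_0=\min\{q^{-1}(m^{-\varepsilon}),\ m^\varepsilon/B\},$$

where the inverse is taken on the positive axis. Let $L=L(m)$ satisfy $\min(L_0,a_n)\le L\le L_0$. For large $m$,

$$\min(B,m^\varepsilon)\le BL\le m^\varepsilon,\qquad q(L)\ge m^{-\varepsilon},\qquad mL\ge m^\delta. \tag{6}$$

**Theorem VI.1.** There is a constant $D=D(q,\delta)\ge2$ with the following property. Put $J=\lceil DBL\rceil$. If $g=g_m$ is supported in $[-L,L]$, $|g|\le q/2$, and $\int x^kg=0$ for $0\le k\le2J$, then

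$$TV(\mathbb Q_q,\mathbb Q_{q+g})\to0.$$

Here $J$ may be far smaller than $n$. We shall couple the samples near the origin so that their first $J$ power sums agree. The discrepancy in the higher power sums is then absorbed by moving $2n+1$ other samples very slightly.

We use the splitting of a density into smooth bumps and a remainder, as in total variation limit theorems [16], together with Stam's averaging of scores and Lindeberg's replacement method. The *bump* on $I=[t-\tau,t+\tau]$ is the density

$$\kappa_I(y)=\tau^{-1}\cos^2\big(\pi(y-t)/2\tau\big),\qquad y\in I.$$

Its Fisher information is $\pi^2/\tau^2$. For distinct nodes $y_i$, let $\ell_i$ be the Lagrange basis polynomials, and put $\Lambda_i(z)=\int_0^z\ell_i$.

**Lemma VI.2.** Let $I_1,\dots,I_d$ have length $2\tau$ and mutual distances at least $\tau$. Let $Y_i$ be independent with densities $\kappa_{I_i}$, and put $\Phi(y)=(\sum_iy_i^k)_{k=1}^d$. The sum of $M$ independent copies of $\Phi(Y)$ has a compactly supported $C^1$ density $f_M$.

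Let $\Delta$ be a compactly supported signed measure with $|\int\Lambda_i\,d\Delta|\le\Gamma$ for all $i$ and all $y\in\prod I_i$. Then the derivative in the direction $v=(\int x^kd\Delta)_{k=1}^d$ satisfies

$$\|\partial_vf_M\|_1\le\frac{5d^2\Gamma}{\tau\sqrt M}.$$

*Proof.* By Newton's identities, $\Phi$ is injective near $\prod I_i$. Its Jacobian is a Vandermonde determinant, so

$$f_1(\Phi(y))=\frac{\prod_i\kappa_{I_i}(y_i)}{d!\prod_{i<j}|y_i-y_j|}.$$

This proves the regularity. For $1\le k\le d$, interpolation gives $x^k=\sum_iky_i^{k-1}\Lambda_i(x)$. Hence $\Phi'(y)w=v$ with $w_i=\int\Lambda_i\,d\Delta$, and

$$(\partial_v\log f_1)(\Phi(y))=\sum_iw_i\Big[(\log\kappa_{I_i})'(y_i)-\sum_{j\ne i}\frac1{y_i-y_j}\Big].$$

This score has mean zero and $L^2$ norm at most $d\Gamma(\pi+d)/\tau$. The score of the sum is the conditional expectation, given the sum, of the average of the $M$ independent scores. The Cauchy–Schwarz inequality completes the proof. ∎

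**Lemma VI.3.** Let $b$ be a positive integer. Suppose that real nodes $y_{-n},\dots,y_n$ satisfy $|y_i-i|\le b$, and $|y_i-y_j|\ge1/12$ for $i\ne j$. Then

$$|\Lambda_i(z)|\le(24n)^{7b}e^{6|z|},\qquad z\in\mathbb C.$$

*Proof.* For $k\le2n$ we have $\prod_{l=1}^k\max(\frac1{12},l-2b)\ge k!\,(24n)^{-2b}$. Therefore

$$\prod_{j\ne i}|y_i-y_j|\ge(n+i)!\,(n-i)!\,(24n)^{-4b}\ge n!^2(24n)^{-4b}.$$

For $j\ge1$,

$$(|z-j|+b)(|z+j|+b)\le\big(\sqrt{|z|^2+j^2}+b\big)^2\le(1+|z|^2/j^2)(j+b)^2.$$

By the product formula for $\sinh$,

$$\prod_{j\ne i}|z-y_j|\le\prod_{j=-n}^n(|z-j|+b)\le(|z|+b)\,e^{\pi|z|}\,n!^2(n+1)^{2b}.$$

Divide the two bounds and integrate from $0$ to $z$. ∎

From now on $\|Q\|$ denotes the supremum of $|Q|$ on $[-L,L]$. We use A. Markov's inequality $\|Q'\|\le k^2\|Q\|/L$ for polynomials of degree at most $k$.

*Proof of Theorem VI.1.* Throughout, $m$ is large.

*Step 1: the size of $J$.* Suppose $J<2n$. Since $Ba_n\ge n$, we have $L<a_n$, and hence $L=L_0$. We claim that

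$$BL\ge\tfrac\varepsilon2\log m,\qquad BL\ge n^c.$$

This is clear if $BL=m^\varepsilon$. Otherwise $q(L)=m^{-\varepsilon}$, and the first inequality follows from (4).

For the second, it suffices to show $L\ge R^c$ for some $c\in(0,1]$, because then $BL\ge(BR)^c\ge n^c$. We may assume $R>L\ge x_0$. By (2),

$$1/m\le\bar q(R)\le\min\{(x_0/R)^\alpha,\ 2Rq(R)/\alpha\},$$

so $q(R)\ge m^{-C}$. The ratio $\log(q(1)/q(x))/\log x$ is a running average of $\lambda$, and so is nondecreasing. Comparing it at $L$ and $R$ gives $\log L\ge c\log R$.

Taking $D\ge40/\varepsilon$, we conclude that when $J<2n$,

$$J\ge20\log m,\qquad n\to\infty,\qquad J/\log^2n\to\infty. \tag{7}$$

*Step 2: splitting the densities.* Put $\tau=L/(4J^3)$. The *inner bumps* have half-length $\tau$ and are centered at the Chebyshev nodes

$$t_i=L\cos\frac{(2i-1)\pi}{2J},\qquad1\le i\le J.$$

They lie in $[-L,L]$ at mutual distances at least $\tau$. Give each the weight $\tau q(L)/4$. Their weighted sum is at most $q/4$.

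If $J<2n$ we also use *outer bumps*. Let $\beta=D_1B$, where $D_1\ge2$ is a constant. In the coordinate $\xi=\beta x$, cut $[-2n,2n]$ into cells of length $1/4$. Center a bump of half-length $1/12$ in each cell, and give it the weight $1/m$.

The weighted sum of the outer bumps is at most $q/4$ provided that $mq(\rho)\ge48\beta$, where $\rho=2n/\beta\le2R/D_1$. If $\rho<x_0$, this follows from $B\le m^{1-\delta}$. Otherwise (2) gives

$$m\rho q(\rho)\ge\tfrac\alpha2m\bar q(\rho)\ge\tfrac\alpha2(D_1/2)^\alpha n\ge96n$$

for large $D_1$, as required. Fix such a $D_1$, and take $D\ge34D_1$.

Subtract all the weighted bumps from $q$ and from $q+g$. Both remainders are nonnegative. Split each into a *central* part on $[-L,L]$ and a *far* part outside. The two densities are now mixtures with the same weights, and only their central components differ.

Generate each sample by first drawing the label of its component, using the same labels under both densities. The number $m_0$ of central labels has mean at most $2q(0)mL$. With probability tending to one, the labels have two properties.

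(a) Every inner label occurs at least $3M$ times, where $M=\lfloor mLq(L)/(96J^3)\rfloor$. Indeed, each count is binomial with mean at least $6M$. By (6), $M\ge cm^{\delta-4\varepsilon}$, so $J/M\to0$. Chebyshev's inequality and a union bound apply.

(b) Suppose $J<2n$, and put $b=\lceil10\log n\rceil$. In every block $lb\le\xi<(l+1)b$, $l\in\mathbb Z$, which meets $[-n,n]$, at least $b$ of the $4b$ cell labels occur. Indeed, a given block fails with probability at most $2^{4b}(1-3b/m)^m\le e^{-b/5}\le n^{-2}$, and there are at most $2n+1$ blocks.

We condition on such labels.

*Step 3: matching $J$ power sums.* Call a sample *local* if its label is inner or central. Consider nodes $y_1,\dots,y_J$ in the respective inner bumps. The Lagrange basis at the Chebyshev nodes is bounded by $2$, so A. Markov's inequality gives

$$\|\ell_i\|\le2J\max_j|\ell_i(t_j)|\le2J\big(1+\tau J^2\|\ell_i\|/L\big).$$

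Hence $\|\ell_i\|\le4J$. Apply Lemma VI.2 to a point mass at $x\in[-L,L]$, with $\Gamma=4JL$. For $v(x)=(x,\dots,x^J)$ we obtain

$$\|\partial_{v(x)}f_M\|_1\le\theta:=80J^6/\sqrt M.$$

By (a), the vector of the first $J$ power sums of the local samples contains three independent summands $S_1,S_2,S_3$ with density $f_M$. For a Borel set $E$, put $H(u)=\mathbb P(u+S_1+S_2+S_3\in E)$. Placing one derivative on each convolution factor gives $|\partial_{v(x)}^3H|\le\theta^3$.

Thus $H(u+v(x))$ is within $\theta^3/6$ of its second order Taylor expansion in $v(x)$. That expansion is a polynomial in $x$ of degree at most $2J$, so it has the same mean under the two central components.

Replace the central samples one at a time. The two laws of the first $J$ local power sums are then within total variation $m_0\theta^3$. By (6), the mean of this bound over the labels satisfies

$$\mathbb E\,m_0\theta^3\le CJ^{45/2}q(L)^{-3/2}(mL)^{-1/2}\le Cm^{24\varepsilon-\delta/2}\to0.$$

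We can therefore couple the local samples so that these $J$ power sums agree with probability tending to one. Take the other samples identical under both densities and, given the labels, independent of the local ones. If $J\ge2n$, the proof is complete.

*Step 4: absorbing the higher power sums.* Let $J<2n$, and work in the coordinate $\xi$. In each block of (b), select $b$ samples with distinct cell labels, using only the labels. Assign them to the $b$ integers of the block, and keep those assigned to $-n,\dots,n$. All their possible positions satisfy the hypotheses of Lemma VI.3.

Condition on all the other samples in both copies, and suppose that the coupling succeeded. Let $\Delta$ be the difference of the two local counting measures. It is carried by $[-\beta L,\beta L]$, has total variation norm at most $2m$, and annihilates polynomials of degree at most $J$.

Subtract from $\Lambda_i$ its Taylor polynomial of degree $J$. Lemma VI.3 and Cauchy's estimates on $|z|=e\beta L$ give

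$$\Big|\int\Lambda_i\,d\Delta\Big|\le2m(24n)^{7b}e^{17\beta L-J}\le2m(24n)^{7b}e^{-J/2}.$$

Let $Y$ denote the kept samples. The vectors of the first $2n+1$ power sums of the two full samples are $\Phi(Y)+u$ and $\Phi(Y)+u+v$, where $u$ is fixed and $v$ is the moment vector of $\Delta$. By Lemma VI.2, their conditional laws are within total variation

$$\|\partial_vf_1\|_1\le Cm^3(24n)^{7b}e^{-J/2}.$$

This tends to zero by (7). Averaging over the conditioning proves the theorem. ∎

## VII. An error lower bound for every estimator

It remains to construct perturbations $g$ for Theorem VI.1. We start from a rapidly oscillating function and correct its moments.

**Lemma VII.1.** Let $\psi$ be entire and real on $\mathbb R$, with $|\psi(z)|\le e^{\sigma|\operatorname{Im}z|}\Psi(2|z|)$ for a nonincreasing $\Psi$. Let $u\ge0$ be an integer, let $K\ge\sigma+4(J+u)/L$, and put

$$G(x)=\psi(x)\cos Kx,\qquad\chi(x)=(1-x^2/L^2)^u\,\mathbf 1_{[-L,L]}(x).$$

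There is a polynomial $U$ of degree at most $2J$, with

$$\|U\|\le6(32J^2)^{u+1}\Psi(L),$$

such that the moments of $g=\chi\,(G-U)$ vanish up to order $2J$.

*Proof.* Let $Q$ be a real polynomial of degree at most $k=2J+2u$. For $|z|\le L/2$, the Bernstein–Walsh inequality gives

$$|Q(z)|\le\|Q\|e^{k|\operatorname{Im}\arccos(z/L)|}\le\|Q\|e^{2k|\operatorname{Im}z|/L}.$$

In $\int_{-L}^L\psi Qe^{iKx}dx$, replace $[-L/2,L/2]$ by the upper semicircle. On the new path the integrand is at most $\Psi(L)\|Q\|$ in modulus. Hence $|\int_{-L}^LGQ|\le3L\Psi(L)\|Q\|$.

Let $U$ be the projection of $G$, in $L^2(\chi\,dx)$, on the polynomials of degree at most $2J$. Then the moments of $g$ vanish as required, and

$$\int\chi U^2=\int\chi UG\le3L\Psi(L)\|U\|.$$

By A. Markov's inequality, $|U|\ge\|U\|/2$ on a subinterval of length $L/(8J^2)$. On its middle half, $\chi\ge(32J^2)^{-u}$. Inserting these bounds on the left proves the lemma. ∎

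For $\psi$ we use a product of the type introduced by Ingham [17]. With $\operatorname{sinc}z=\sin z/z$ and a fixed positive integer $N$, put

$$\psi(z)=\Big[\operatorname{sinc}^2(2Bz)\prod_{k=1}^n\operatorname{sinc}(2z/a_k)\Big]^N. \tag{8}$$

Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, the lemma applies with $\sigma=6NB$ and

$$\Psi(x)=\Big[\min\big(1,(Bx)^{-2}\big)\prod_{k=1}^n\min(1,a_k/x)\Big]^N.$$

By (3),

$$\Psi(x)\le\Big[\min\Big(1,\frac1{Bx}\Big)\frac{q(x)}{q(1)}\Big]^N\le Cq(x),\qquad0\le x\le a_n. \tag{9}$$

The function $G$ is bounded by one and has exponential type at most $K+\sigma$. Bernstein's inequality therefore gives $\|G^{(k)}\|_\infty\le(K+\sigma)^k$.

*Proof of Theorem II.3(ii).* Pass to the subsequence on which $B$ is bounded, and take $\delta=1/2$. Then $L_0\to\infty$.

Suppose first that $\sum_k1/a_k=\infty$. Then $n$ is bounded and all $a_k$ are finite. Take $L=a_n$, so that $J$ is bounded. Let $G$ be a derivative, of fixed order greater than $2\sup J$, of a smooth function supported in $[-1,1]$, chosen so that $G(0)\ne0$. Theorem VI.1 applies to $p=q+cG$ for small $c$.

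Suppose next that $\sum_k1/a_k<\infty$. Use (8) with $B$ replaced by $1$ and $n$ by $\infty$. This is a fixed entire function, with $\sigma=N(4+2\sum_k1/a_k)$, and (9) holds for all $x\ge0$ with $B$ replaced by $1$.

Take $L=L_0$, $u=0$ and $N>3+1/\varepsilon$. Since $J/L$ is bounded, one fixed $K$ satisfies Lemma VII.1 for all large $m$. Thus $G$ does not depend on $m$, and $|G|\le Cq$.

The definition of $L_0$ gives $q(L)/L\le Cm^{-\varepsilon}$. Hence $\Psi(x)\le Cm^{-\varepsilon(N-1)}q(x)$ for $x\ge L$. Since $J\le Cm^\varepsilon$, the function $g$ of Lemma VII.1 satisfies

$$|G-g|\le Cm^{-\varepsilon(N-3)}q$$

everywhere. So $\|G-g\|_1=o(1/m)$, and in particular $\int G=0$.

For small $c$, the density $p=q+cG$ belongs to $\mathcal P_q$, and

$$TV(\mathbb Q_p,\mathbb Q_q)\le cm\|G-g\|_1+TV(\mathbb Q_{q+cg},\mathbb Q_q)\to0.\qquad∎$$

In both cases $p(0)\ne q(0)$, and $p\in\mathcal P_q^s$ if $c$ is small.

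*Proof of the lower bound in Theorem II.4.* For $p\in\mathcal P_q^s$, Le Cam's two-point inequality [18] gives

$$\mathcal R(m,n)\ge\tfrac12|p(0)-q(0)|\big(1-TV(\mathbb Q_p,\mathbb Q_q)\big). \tag{10}$$

First take $p=q+ch^sG_0(\cdot/h)$ with $h=m^{-1/(2s+1)}$, where $G_0$ is smooth, supported in $[-1,1]$, of integral zero, and $G_0(0)=1$. Its chi-square distance from $q$ is at most $Cc^2/m$. For small $c$ this gives the classical bound $\mathcal R\ge c'm^{-s/(2s+1)}$.

Now suppose that $B^s\mathcal R\to0$ along some sequence of pairs $(m,n)$. The classical bound forces $m\to\infty$ and, eventually, $B\le m^{1/(2s+1)}$. If $B$ is bounded along a subsequence, the density constructed in the preceding proof contradicts (10). So $B\to\infty$.

Take $\delta=2s/(2s+1)$, $L=\min(L_0,a_n)$, $u=\lceil s\rceil$ and $N=3u+3$. By (6), $J\asymp BL\to\infty$. Apply Lemma VII.1 to (8) with $K=\sigma+4(J+u)/L\le CB$. By (9),

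$$\|U\|\le CJ^{-u-1}q(L).$$

Hence $|g|\le Cq$ and $g(0)=1-U(0)\to1$.

For $k\le u$, the $k$th derivatives of $G$, $\chi$ and $U$ on $[-L,L]$ are bounded by $CB^k$. For $U$ this follows from $\|U^{(k)}\|\le(4J^2/L)^k\|U\|\le C(BJ)^k\|U\|$. Since $\chi$ vanishes to order $u$ at $\pm L$, we get $\|g^{(k)}\|_\infty\le CB^k$ on the whole line, the last derivative being taken in the weak sense. Interpolating between $k=u-1$ and $k=u$ gives $\|g\|_{C^s}\le CB^s$.

For small $c$, the density $p=q+cB^{-s}g$ lies in $\mathcal P_q^s$, and Theorem VI.1 gives $TV(\mathbb Q_p,\mathbb Q_q)\to0$. By (10), $\liminf B^s\mathcal R\ge c/2$, which is a contradiction. ∎

## VIII. Applications to observation noise estimation

One application proposed in [1] is a compact model of non-Gaussian observation noise for Bayesian filtering. Our results say how many sample moments such a model needs.

**Corollary VIII.1.** If Krein's integral diverges, consistent estimation on $\mathcal P_q$ is possible exactly when $n\to\infty$. If it converges, consistent estimation is possible exactly when $n/h_m\to\infty$, where $h_m$ solves $m\bar q(h_m)=h_m$.

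*Proof.* The first claim follows from Theorem II.3 and Lemma II.5. In the second case, $B\to\infty$ is equivalent to $n/R\to\infty$. Fix $t\ge1$. If $n\ge th_m$, then $R\le h_m$ and $n/R\ge t$. If $n\le th_m$ and $m$ is large, then (2) gives $R\ge t^{-1/\alpha}h_m$, so $n/R\le t^{1+1/\alpha}$. ∎

The number $h_m$ is the population version of the index $\hat h$ in Theorem IV.1.

Let $n\le m/2$. For Student noise, $q\propto(1+x^2)^{-(1+\nu)/2}$ with $\nu>0$, we have

$$B\asymp1+n(n/m)^{1/\nu}.$$

For $q\propto\exp(-(1+x^2)^{\gamma/2})$ with $\gamma>0$, we have

$$B\asymp\sum_{k\le n}k^{-1/\gamma}+\frac{n}{\log^{1/\gamma}(m/n)}.$$

With $m_s=m^{1/(2s+1)}$, this gives the following necessary and sufficient orders.

| Tails | Consistency | Rate of the full sample |
|---|---|---|
| $\gamma\ge1$ (Gaussian, exponential) | $n\to\infty$ | $n\gtrsim m_s\log^{1/\gamma}m$ |
| $0<\gamma<1$ | $n\gg\log^{1/\gamma}m$ | $n\gtrsim m_s\log^{1/\gamma}m$ |
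| Student | $n\gg m^{1/(1+\nu)}$ | $n\gtrsim(m\,m_s^\nu)^{1/(1+\nu)}$ |

For example, for Lipschitz densities with Cauchy tails the minimax error is of order $\min(1,m/n^2)+m^{-1/3}$. With $O(\sqrt m)$ moments no estimator is consistent on the class, while about $m^{2/3}$ moments give the same rate as the whole sample.

## IX. Conclusion

The sample moments determine a density up to the bandwidth (1). Its first part is the Carleman sum of the classical moment problem. Its second part arises because a finite sample has few large values, and it allows recovery even when the population moments are indeterminate or infinite. The Hellinger estimator attains the consistency threshold, and after low-pass filtering it attains the minimax rate.

The filtered estimate need not be nonnegative or have finite moments. Our results are one-dimensional and assume that the sample moments are known exactly. The lower bounds remain valid for rounded moments, but we have not determined the precision that the upper bounds require.
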